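\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem*{theorem}{Theorem}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\past}{x^{-}}
\newcommand{\est}{\hat{\epsilon}}

\begin{document}

\title{A Short Proof of Convergence for Causal-State\\
Splitting Reconstruction, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shalizi and Shalizi state that their algorithm CSSR recovers the causal states
of any conditionally stationary process which has finitely many of them, each
with a synchronizing word. We give a short, self-contained proof of a corrected
form of this theorem, and show by examples that the printed form is false. With
tests of vanishing size, the original algorithm converges on Markov chains whose
order is at most its history length. With one phase revised, it converges on the
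whole class of processes, given an explicit history length. A single inequality
yields convergence in probability, almost-sure convergence and an exponential
rate. Its proof needs only a dimension count, the triangle inequality and
Azuma's inequality.
\end{abstract}

\section{Introduction}

Causal-State Splitting Reconstruction (CSSR) builds a minimal recursive
predictor from one long sequence of symbols. The main theorem about it
\cite[sec.\ 4]{SS} says that the probability of getting the predictor's states
wrong tends to zero. The proof is left to a report \cite{SSC}, where it proceeds
by large deviations, history by history. Here we give a more direct argument. If
finitely many word frequencies are near their limits, then every test comes out
right, and the rest is algebra.

We do not prove the theorem exactly as printed, because in that form it is
false. Three corrections are needed, and Section \ref{sec:examples} gives a
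counterexample for each.
\begin{itemize}
\item The size of the tests must tend to zero.
\item The history length must leave room beyond the synchronization length.
\item Unless the process is a Markov chain of order at most the history length,
  the last phase of the algorithm and the rule for reading its output must
  change. As printed, both throw away symbols which may determine the state.
\end{itemize}
Also, one sample path reveals only the irreducible component in which it lies.
We place no other restriction on the process. It may be periodic or
nonstationary, it need not be Markov of any order, and different states may have
the same next-symbol distribution.

\section{Causal States as Recursive Predictors}

Let $X_t$, $t\in\mathbb{Z}$, take values in an alphabet $\A$ of size $k$. Two
histories belong to the same \emph{causal state} if they give the future the
same conditional distribution \cite{CY,SC}. Write $\epsilon(\past)$ for the
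state of the history $\past$, and $S_t$ for the state at time $t$. We identify a
state $s$ with its distribution, so that $s(v)$ is the probability that the
future begins with the word $v$. The \emph{morph} of $s$ is its restriction to
single symbols.

When $s(b)>0$, conditioning on the next symbol being $b$ gives a distribution
$T(s,b)$, defined by
\begin{equation}\label{eq:T}
s(bv)=s(b)\,T(s,b)(v).
\end{equation}
By Bayes's rule, $S_{t+1}=T(S_t,X_{t+1})$ almost surely. We extend $T$ to words
by iteration. The \emph{causal state machine} has an edge labeled $b$ from $s$
to $T(s,b)$ whenever $s(b)>0$. Induction on $|v|$ in Eq.\ \ref{eq:T} gives the
following fact.
\begin{quote}
$(*)$\quad Suppose that related states always have the same morph, and related
successors under each symbol they can emit. Then related states are equal.
\end{quote}

\section{The Reconstruction Algorithm}

The inputs are the data $X_1\ldots X_N$, a maximum history length $L\ge1$
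(called $L_{\max}$ in \cite{SS}), and a critical value $z$ for the tests. Let
$\nu(w)$ count the occurrences of the word $w$, and put $N_w=\sum_b\nu(wb)$.
Call $w$ \emph{observed} if $N_w>0$. Its estimated morph is then
$\hat p_w(b)=\nu(wb)/N_w$. The algorithm stores words in groups, which we call
\emph{cells} to keep them apart from the true states. The estimated morph of a
cell is the average of the $\hat p_w$ over its words, with weights $N_w$.

Phases I and II are those of \cite{SS}. Phase I creates one cell, holding the
empty word. Phase II takes the observed words $ax$ of lengths $1,\ldots,L$ in
order of length, and tests each against the cell of $x$. If that test rejects,
it tries the other cells. The word joins a cell which does not reject it, or
starts a new cell if all of them do.

To test a word with estimated morph $p$ and count $n_1$ against a cell with
estimated morph $q$ and total count $n_2$, one rejects when
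\[
D\equiv\sqrt{\frac{n_1n_2}{n_1+n_2}}\;\Delta(p,q)>z .
\]
For the Kolmogorov-Smirnov test, $\Delta$ is the largest difference between the
two cumulative distributions. For the $\chi^2$ test,
$\Delta^2=\sum_b(p(b)-q(b))^2/r(b)$, where $r=(n_1p+n_2q)/(n_1+n_2)$ and the sum
is over $r(b)>0$. In both, $z^2$ is of order $\log(1/\alpha)$ when the nominal
size $\alpha$ is small. Put $d(p,q)=\sum_b|p(b)-q(b)|$. All we use about either
test is that
\begin{equation}\label{eq:test}
\frac{d(p,q)}{2k}\le\Delta(p,q)\le\frac{d(p,q)}{\sqrt\rho}\,.
\end{equation}
The lower bound always holds (for $\chi^2$, by Cauchy-Schwarz). The upper bound
holds when $p$ and $q$ have the same support, and are at least $\rho$ on it.

The \emph{original Phase III} says that the $b$-successor of a stored word $x$,
when $xb$ occurs in the data, is the longest stored suffix of $xb$. It removes
transient cells. It then repeatedly splits a cell according to the cells of its
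words' $b$-successors, until transitions are deterministic. The estimate
$\est(\past)$ is the cell of the longest stored suffix of $\past$. (We read the
suffix look-up of \cite{SS} as taking the longest match; compare
\cite[sec.\ 3.1]{SSC}.)

The \emph{revised Phase III}, in Figure \ref{fig:code}, never truncates a word.
Words too long to have stored successors serve as targets for one pass, and are
then discarded. Transients are removed at the end.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{for} $j=1,\ldots,L$\\
\> call a stored word \emph{short} if its length is at most $L-j$\\
\> \textbf{for} each short $u$ and each stored $ub$\\
\>\> draw an edge labeled $b$ from the cell of $u$ to the cell of $ub$\\
\> \textbf{if} the edges are deterministic and there is exactly one minimal
closed set\\
\>\> \textbf{return} that set, with its edges and estimated morphs\\
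\> split each cell, keeping two short words together if and only if,\\
\>\> for every $b$, their $b$-edges end in the same cell or are both absent\\
\> discard the edges, and the words which are not short\\
\textbf{return} failure
\end{tabbing}
\end{minipage}}
\caption{The revised Phase III. Edges are \emph{deterministic} if no cell has
two edges with the same label and different ends. A nonempty set of cells is
\emph{closed} if each of them contains a short word and no edge leaves the
set.}
\label{fig:code}
\end{figure}

The output is a machine, and we obtain $\est$ by running it. Start a copy in
each of its states, feed them a suffix of $\past$, and drop any copy which meets
a symbol with no edge. If, for some suffix, the set of end states has exactly
one member, that member is $\est(\past)$. Lengthening the suffix can only shrink
the set, so this is unambiguous.

\subsection{Time Complexity}

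The revised phase makes at most $L$ passes, each over $O(k^{L+1})$ word-symbol
pairs when $k\ge2$. Minimal closed sets can be read off from the strongly
connected components. With hashing, the cost is $O(Lk^{L+1})$, against the
worst-case $O(k^{2L+1})$ given in \cite{SS}.

\section{Convergence and Prediction Error}

The first three hypotheses are those of \cite{SS}.
\begin{enumerate}
\item The process is conditionally stationary: the same map $\epsilon$ serves at
  all times.
\item There are $n<\infty$ causal states. (We ignore states which have
  probability zero at all times.)
\item Each state $s$ has a \emph{synchronizing word} $w_s$ of length at most
  $\Lambda$. That is, $w_s$ occurs with positive probability, and almost every
  history ending in it belongs to $s$.
\item The Markov chain $S_t$ is irreducible.
\end{enumerate}
The fourth is only a normalization. Under 1 and 2, $S_t$ is a finite homogeneous
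chain which has been running since time $-\infty$, so it has no transient
states, and stays in one irreducible class forever. Conditioning on that class
preserves 1--3. So without 4, what follows applies to the class which generated
the data.

\begin{theorem}
Assume 1--4, put $m=\max(n-1,1)$, and suppose that either
\begin{enumerate}
\item[(a)] $L\ge\Lambda+m$, and the revised Phase III is used; or
\item[(b)] $\epsilon$ is almost surely a function of the last $L$ symbols, and
  the original Phase III is used.
\end{enumerate}
Then there are constants $c,C>0$, depending only on the process and $L$, such
that whenever $0<z\le c\sqrt N$,
\begin{equation}\label{eq:main}
\Prob\bigl(\exists\,\past:\ \est(\past)\ne\epsilon(\past)\bigr)\le Ce^{-cz^2}.
\end{equation}
\end{theorem}

Here states are compared up to renaming, failure counts as an error, and $\past$
ranges over all histories outside a fixed null set. The proof shows that the
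transitions are recovered as well.

The error probability therefore tends to zero if $z\to\infty$ and
$z=o(\sqrt N)$, for instance with nominal size $\alpha=1/N$. With $z=\log N$ the
bound is summable, so almost surely the states are wrong for only finitely many
$N$. With $z=\theta\sqrt N$ and $0<\theta\le c$, it is exponentially small
in~$N$.

To set up the proof, let $\pi$ be the stationary distribution of $S_t$, and put
$Q(u)=\sum_s\pi(s)s(u)$. Call $u$ \emph{allowed} if $Q(u)>0$. Almost surely only
allowed words occur. For allowed $u$, put $Q_u(v)=Q(uv)/Q(u)$, and call the
restriction of $Q_u$ to single symbols the morph of $u$. Then
\begin{equation}\label{eq:Q}
Q_u(bv)=Q_u(b)\,Q_{ub}(v)\qquad\text{whenever }Q_u(b)>0 .
\end{equation}
By Eq.\ \ref{eq:T}, $Q_u$ is a mixture of the states $T(r,u)$ with $r(u)>0$. In
particular, $Q_u=s$ if $u$ ends in $w_s$. By irreducibility, any allowed word
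has an allowed extension ending in any other.

Say that Phase II is \emph{exact} if the words of length at most $L+1$ in the
data are precisely the allowed ones, and two stored words share a cell precisely
when they have the same morph. We show that exactness gives the causal states,
then that accurate word counts give exactness, and finally that the counts are
accurate.

\subsection{Exactness Gives the Causal States}
\label{sec:algebra}

Assume that Phase II is exact, and consider case (a). Write $u\sim_ju'$ when
$Q_u$ and $Q_{u'}$ agree on all words of length at most $j$. By Eq.\ \ref{eq:Q},
for $j\ge1$ we have $u\sim_{j+1}u'$ if and only if $u\sim_ju'$ and
$ub\sim_ju'b$ for every $b$ with $Q_u(b)>0$. This is the splitting rule. Hence
the cells at pass $j$ are the $\sim_j$ classes of the allowed words of length at
most $L-j+1$. For $j\le m$ each $w_s$ is short; let $C_s$ be its cell.

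\emph{If the algorithm stops at a pass $j\le m$, it is right.} Suppose the edges
are deterministic. Every word in $C_s$ has the morph of $s$, and
$Q_{w_sb}=T(s,b)$. So the edges out of $C_s$ are just those labeled $b$ and
ending in $C_{T(s,b)}$, for $s(b)>0$. The cells $C_s$ thus form a closed set,
which is minimal by irreducibility. They are distinct, by $(*)$ applied to the
relation $C_s=C_r$. So they form a copy of the causal state machine, and if the
minimal closed set is unique, it is this one.

\emph{The algorithm stops by pass $m$.} Let $V_j\subseteq\mathbb{R}^n$ be
spanned by the vectors $(s(v))_s$ with $|v|\le j$. By Eq.\ \ref{eq:T},
\[
V_{j+1}=V_0+\sum_bM_bV_j,\qquad\text{where }(M_bf)(s)=s(b)f(T(s,b)),
\]
with the value $0$ when $s(b)=0$. So once the increasing sequence $V_j$ repeats,
it is constant. As $\dim V_0=1$, this happens by $j=n-1$. Now $Q_u-Q_{u'}$ is a
linear combination of states, and $u\sim_ju'$ says that its coefficient vector
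is orthogonal to $V_j$. Therefore $u\sim_mu'$ if and only if $Q_u=Q_{u'}$.

At pass $m$, then, each cell is identified by a single distribution $Q_u$. Since
$Q_u$ and $b$ determine $Q_{ub}$, the edges are deterministic. A closed set
containing the cell with distribution $Q_u$ has a short word in that cell, so it
also contains a cell with distribution $Q_{ub}$, for each allowed $ub$.
Extending $u$ symbol by symbol until it ends in $w_s$, we see that every closed
set contains every $C_s$. The minimal closed set is thus unique.

\emph{The machine gives $\est=\epsilon$.} When we run the true machine on a
suffix of the history, the copy started in the true state survives. It is enough
that the history contain some $w_s$, since reading $w_s$ brings all survivors
together. From each state, some word containing $w_s$ has positive probability.
So each block of a suitable fixed length contains $w_s$ with conditional
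probability bounded away from zero, whatever came before. Almost every history
therefore contains $w_s$.

In case (b), call the allowed words of length $L$ \emph{full}. A full word $u$
determines a state, namely $Q_u$, and its $b$-successor is a full word
determining $T(Q_u,b)$. Every stored word leads through successors to every full
word, so no cell containing a full word is transient. By induction on the
splits, full words determining the same state are never separated, since their
successors are again such a pair. When splitting ends, sharing a cell is thus a
relation between states to which $(*)$ applies. So two full words share a cell
if and only if they determine the same state, and $\est=\epsilon$.

\subsection{Accurate Counts Give Exactness}
\label{sec:tests}

Let $\mu$ be the least value of $Q(w)$ over allowed words with $|w|\le L+1$. Let
$\gamma\le2$ be the least distance $d$ between two different morphs of allowed
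words with $|w|\le L$, or $1$ if there is only one such morph. Put
\[
R=\max_{1\le|w|\le L+1}\left|\frac{\nu(w)}N-Q(w)\right|,\qquad
\eta=\frac{2kR}{\mu}.
\]
For an observed word $w$ with $|w|\le L$,
\[
Q(w)\bigl(\hat p_w(b)-Q_w(b)\bigr)
=\left(\frac{\nu(wb)}N-Q(wb)\right)+\hat p_w(b)\left(Q(w)-\frac{N_w}N\right).
\]
The two brackets on the right are at most $R$ and $kR$ in absolute value.
Summing over $b$ shows that $\hat p_w$ is within $\eta$ of the morph of $w$. By
convexity, the same holds for the estimated morph of any cell whose words have a
common morph.

We claim that Phase II is exact whenever
\begin{equation}\label{eq:good}
z\le\frac{\gamma\sqrt{\mu N}}{10k}\qquad\text{and}\qquad
R\le\frac{\mu^{3/2}z}{6k\sqrt N}.
\end{equation}
These inequalities give $R\le\mu/2$ and
$\eta\le\frac z3\sqrt{\mu/N}\le\gamma/4$. Every allowed word of length from $1$
to $L+1$ then occurs at least $\mu N/2$ times. Consequently each $\hat p_w$ has
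the right support and is at least $\mu/2$ on it, and in every test
$\mu N/4\le n_1n_2/(n_1+n_2)\le N$.

Suppose inductively that the cells are the morph classes of the words placed so
far, and test the next word against any cell. By Eq.\ \ref{eq:test} and the
triangle inequality,
\begin{align*}
D&\le\sqrt N\cdot\frac{2\eta}{\sqrt{\mu/2}}\le\frac{2\sqrt2}3\,z<z
&&\text{if their morphs agree,}\\
D&\ge\frac{\sqrt{\mu N}}2\cdot\frac{\gamma-2\eta}{2k}
\ge\frac{\gamma\sqrt{\mu N}}{8k}>z&&\text{if they differ.}
\end{align*}
The word therefore joins the cell with its own morph if there is one, and starts
a new cell otherwise. This proves the claim.

\subsection{The Counts Are Accurate}
\label{sec:counts}

We use Azuma's inequality \cite{Azuma}: a sum of $N$ martingale differences,
each bounded in absolute value by $B$, exceeds $y>0$ in absolute value with
probability at most $2e^{-y^2/(2NB^2)}$.

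Fix a word $w$ of length $\ell\ge1$. Then $Z_t=(S_t,X_{t+1}\ldots X_{t+\ell})$
is an irreducible Markov chain on the pairs $(s,v)$ with $|v|=\ell$ and
$s(v)>0$. Its stationary distribution is $\pi(s)s(v)$, under which
$f(s,v)=\mathbf 1\{v=w\}-Q(w)$ has mean zero. Let $K$ be its transition matrix.
The kernel of $I-K$ consists of the constants, so the range of $I-K$ is the
whole hyperplane of mean-zero functions. Hence $f=g-Kg$ for some $g$, and
\[
\sum_{t=0}^{N-1}f(Z_t)
=\sum_{t=0}^{N-1}\bigl[g(Z_{t+1})-Kg(Z_t)\bigr]+g(Z_0)-g(Z_N).
\]
Put $B=\ell+2\max|g|$. The terms in square brackets are martingale differences
bounded by $B$, and their sum differs from $\nu(w)-NQ(w)$ by at most $B$. Taking
$y=x\sqrt N/2$ gives
\[
\Prob\bigl(|\nu(w)-NQ(w)|>x\sqrt N\bigr)\le2e^{-x^2/(8B^2)}
\]
when $x\ge2B$. For smaller $x>0$ the right side exceeds $1$, so the bound still
holds. Summing over the finitely many words,
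\begin{equation}\label{eq:R}
\Prob\bigl(R>x/\sqrt N\bigr)\le Ce^{-c'x^2}\qquad\text{for all }x>0 .
\end{equation}
With $x=\mu^{3/2}z/(6k)$, Eqs.\ \ref{eq:good} and \ref{eq:R} give Eq.\
\ref{eq:main}, and the theorem is proved.\hfill$\Box$

\subsection{Prediction Error}

The $N^{-1/2}$ rate of \cite{SS} needs no separate argument. When Eq.\
\ref{eq:good} holds, the transitions are right and each state's estimated morph
is within $\eta$ of the truth. Replacing the morphs one time step at a time, we
find that the predicted distribution of the next $\ell$ symbols is within
$\ell\eta$ of the true one. Integrating Eq.\ \ref{eq:R} gives
$\mathbf E\,\eta=O(N^{-1/2})$. So the expected error on this event is
$O(\ell N^{-1/2})$. With $z=\log N$ the same is true unconditionally, even if we
charge the maximum error of $2$ off the event.

\subsection{Why the Corrections Are Needed}
\label{sec:examples}

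\emph{Test size.} According to \cite{SS}, the choice of $\alpha$ has no bearing
on convergence. Take a fair coin, $L=1$ and any fixed $z$, and put
$\delta=d(\hat p_0,\hat p_1)$. The symbols following successive $0$s, and those
following successive $1$s, are two independent sequences of fair tosses. So
$\sqrt N\delta$ converges in distribution to the absolute value of a
nondegenerate Gaussian. When the word $1$ is placed, the cell of $0$ is $\{0\}$
or $\{\emptyset,0\}$. Up to $O(1/N)$, its estimated morph is a mixture of
$\hat p_0$ and $\hat p_1$, with the weight on $\hat p_1$ near $0$ or $1/3$. By
Eq.\ \ref{eq:test}, the statistic $D$ for this cell is, with probability tending
to one, at least a constant times $\sqrt N\delta$, less $o(1)$. Thus $0$ and $1$
are separated with probability bounded away from zero. Their cells lead to each
other and are never merged, although there is only one causal state.

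\emph{History length.} The only restriction on $L$ named in \cite{SS} is
$L\ge\Lambda$. Consider the even process, in which state 1 emits A and stays, or
emits B and moves to state 2, with equal probabilities, while state 2 emits B
and returns. It has $\Lambda=2$. The second-order Markov chain with the same
probabilities for words of length three has $\Lambda\le2$, but a different
machine, since it allows ABBBA. With $L=2$, an exact Phase II gives the same
result for both, so neither version of Phase III can be right for both. For the
even process, case (a) asks for $L\ge3$, which is the threshold seen in the
simulations of \cite{SS}.

\emph{Truncation.} Suffix look-up makes $\est$ a function of the last $L$
symbols. It can therefore equal $\epsilon$ only in case (b), which excludes the
even process for every $L$. Nor is it enough to keep the original Phase III and
run its output as a machine. Take the alphabet $\{0,1,2,3\}$ and three states.
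State $i$ emits $0$ and stays with probability $1/2$, or emits $j\in\{1,2,3\}$
and moves to state $j$ with probability $H_{ij}$, where
\[
H=\frac1{12}\begin{pmatrix}3&1&2\\1&3&2\\2&2&2\end{pmatrix}.
\]
Hypotheses 1--4 hold with $\Lambda=1$, and $\pi$ is uniform. The third row is
the average of the three, so a word consisting of zeros has the morph of state
3. An exact Phase II produces three cells, sorting words by their last nonzero
symbol and putting the all-zero words in the third. None is transient. For
$L\ge2$, the words $1^L$ and $10^{L-1}$ both determine state 1, but their
$0$-successors $1^{L-1}0$ and $0^L$ lie in different cells. So the two words are
separated, and both resulting cells are recurrent. For $L=1$, the $0$-edge from
the first cell wrongly goes to the third. The original Phase III thus fails for
every $L$, even when every test comes out right.

These examples concern the algorithm as described in print. The simulations in
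\cite{SS} do recover the even process, so the software evidently makes further
choices, which we have not analyzed.

\section{Comparison with Previous Work}

\subsection{The Original Argument}

The closest work is \cite{SSC}, the only earlier convergence argument for CSSR
known to us. As outlined in \cite{SS}, it proves a large-deviation bound for
each history's empirical conditional distribution, deduces bounds on wrongly
merging or separating each pair of histories, and treats prediction error by a
second large-deviation argument. We keep its idea that finitely many accurate
estimates suffice. But we control only unconditional counts, through the one
number $R$, so there are no random sample sizes and no error events for
individual tests. Eq.\ \ref{eq:R} is the only concentration estimate, and it
also gives the prediction error. That exact morphs lead to the causal states is
asserted in \cite[sec.\ 3.1]{SSC}. Section \ref{sec:algebra} proves this in the
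two cases of our theorem, and the last example shows that it does not hold in
general for the original algorithm.

The tools are not new. Refinement in passes is Moore's \cite{Moore}, and the
dimension count is classical in the theory of probabilistic automata
\cite{Paz}. Comparing words by their futures to a fixed depth, which the passes
do implicitly, goes back to \cite{CY}. Removing transients after splitting is a
step in \cite{SSC}. The martingale decomposition in Section \ref{sec:counts} is
the one used by Glynn and Ormoneit \cite{GO}, and the argument that almost every
history synchronizes is that of Travers and Crutchfield \cite{TC}. Letting the
critical value grow with $N$ is standard for variable-length Markov models
\cite{BW}.

\subsection{Identifiability and Other Estimators}

Wieczy\'nski \cite{W1} shows that a finite block distribution identifies a
machine with synchronizing words. Like Section \ref{sec:algebra}, he reaches
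states by such words, checks their successors, and separates them by short
futures. He also uses the dimension count, and has examples with resetting and
non-resetting symbols similar to our last one. That paper compares two given
machines, and does not provide an algorithm. In \cite{W2} he proves the
consistency of a minimum-distance estimator over prescribed classes of machines,
which need not have synchronizing words. Weinberger and Feder \cite{WF} obtain
consistency for aperiodic machines by minimum description length. Both
estimators optimize over candidate machines, and neither result implies the
convergence of a splitting procedure.

\section{Conclusion}

The convergence of CSSR rests on three elementary facts: word counts
concentrate, accurate counts decide every test correctly, and mixtures of $n$
states are told apart by words of length $n-1$. With tests of suitably vanishing
size, the algorithm as printed converges exactly when the causal state is a
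function of the last $L$ symbols. Once truncation is removed, it converges on
every irreducible process satisfying the original hypotheses, provided that
$L\ge\Lambda+\max(n-1,1)$.

Two questions remain. (1) Our constants depend on $L$, and the theorem does not
say how to choose $L$ from the data. (2) The term $n-1$ is a worst case, and it
would be useful to know for which machines far fewer passes suffice.

\begin{thebibliography}{99}\small

\bibitem{SS} C. R. Shalizi and K. L. Shalizi. Blind construction of optimal
nonlinear recursive predictors for discrete sequences. In \emph{Uncertainty in
Artificial Intelligence}, 2004. arXiv:cs/0406011.

\bibitem{SSC} C. R. Shalizi, K. L. Shalizi and J. P. Crutchfield. An algorithm
for pattern discovery in time series. arXiv:cs/0210025, 2002.

\bibitem{CY} J. P. Crutchfield and K. Young. Inferring statistical complexity.
\emph{Physical Review Letters}, 63:105--108, 1989.

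\bibitem{SC} C. R. Shalizi and J. P. Crutchfield. Computational mechanics:
Pattern and prediction, structure and simplicity. \emph{Journal of Statistical
Physics}, 104:817--879, 2001.

\bibitem{Azuma} K. Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{Moore} E. F. Moore. Gedanken-experiments on sequential machines. In
\emph{Automata Studies}. Princeton University Press, 1956.

\bibitem{Paz} A. Paz. \emph{Introduction to Probabilistic Automata}. Academic
Press, 1971.

\bibitem{GO} P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly
ergodic Markov chains. \emph{Statistics and Probability Letters}, 56:143--146,
2002.

\bibitem{TC} N. F. Travers and J. P. Crutchfield. Exact synchronization for
finite-state sources. arXiv:1008.4182, 2010.

\bibitem{BW} P. B\"uhlmann and A. J. Wyner. Variable length Markov chains.
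\emph{Annals of Statistics}, 27:480--513, 1999.

\bibitem{W1} P. Wieczy\'nski. Identifiability of finite-state
$\epsilon$-machines from finite summaries. arXiv:2609.06735, 2026.

\bibitem{W2} P. Wieczy\'nski. Stable reconstruction of finite-state
$\epsilon$-machines from block distributions. arXiv:2612.33578, 2026.

\bibitem{WF} M. J. Weinberger and M. Feder. Predictive stochastic complexity and
model estimation for finite-state processes. \emph{Journal of Statistical
Planning and Inference}, 39:353--372, 1994.

\end{thebibliography}

\end{document}
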